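\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}_N}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\title{The Price of Negative Association:\\
Best Possible Rates for Horvitz-Thompson Risk Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Minimizers of the Horvitz-Thompson (HT) risk over a {\sc VC} class are known to learn at the rate $n^{-1/2}$, up to a logarithm, from any negatively associated sample of size $n$ with bounded relative weights. We ask how much faster they can learn when the design is tailored to the data and to the class. We first prove that, for every population and every class of {\sc VC} dimension $V$, one fixed stratification matches the expected uniform error of every self-weighting negatively associated design of the same size, up to a factor of order $\sqrt{V\log n}$ and an additive term of order $V(\log n)/n$. We then find the best rate of uniform approximation for every infinite {\sc VC} class. Its exponent is $1/2+1/(2D)$, where $D$ is the \textit{dual} {\sc VC} density, which can be exponential in $V$. Unrestricted designs always reach the exponent $1/2+1/(2V)$. For a class with $D=2^V-1$, we extend the lower bound to the excess risk and to unequal weights, and obtain the exact order $n^{-1/2-1/(2D)}\sqrt{\log n}$ for Rayleigh designs. These lower bounds cannot be deduced from variances alone: a design with the same first and second order inclusion probabilities as simple random sampling can have expected uniform error $O(1/n)$.
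\end{abstract}

\section{Introduction}

When a classifier is trained on a sample drawn from a large dataset, the sampling design is part of the learning procedure. Cl\'emen\c{c}on, Bertail and Papa \cite{CBP} showed that minimizing the Horvitz-Thompson risk on a rejective sample of size $n$, taken from a population of size $N$, gives an excess risk of order $\sqrt{\kappa_NV(\log N)/n}$. Here $V$ is the {\sc VC} dimension of the class and $\kappa_N$ is the largest relative weight. As they point out, the only property of the design that they use is negative association. Related upper bounds and limit theorems can be found in \cite{BC}, \cite{HW} and \cite{DCL}. The bound of \cite{CBP} is smallest for equal weights, where it does not distinguish any design from simple random sampling. Yet the experiments in that paper show a well chosen design doing better. This raises the question studied here: \textit{which negatively associated design is best for learning, and what rate does it achieve?}

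Several lines of work bear on this question. Determinantal samples, which are negatively associated, have been proposed as coresets \cite{TBA}. They approximate families of regular losses on a $d$-dimensional cube at a rate close to $n^{-1/2-1/(2d)}$, see \cite{BGST} and, for clustering, \cite{CMRT}. In discrepancy theory, random halving along matchings of low crossing number gives a rate governed by the dual shatter function \cite{MWW}, and partial coloring gives the rate $n^{-1/2-1/(2V)}$ \cite{Mat95}. These results are upper bounds for particular constructions. The lower bounds we know of concern either all samples \cite{MatBook} or a single design, such as jittered sampling \cite{Doerr}. Optimality results for stratification, such as those of \cite{Kallus} and \cite{Bai} on matched pairs, concern the mean squared error of a single estimator.

The purpose of this paper is to bound from below the uniform error of all negatively associated designs at once, and to show that stratification nearly attains the bound. The idea is that such a design can be forced to contain a given unit by exchanging it for one sampled unit. If the design is accurate, the two exchanged units must usually have the same loss, and the pattern of exchanges can be rounded to a partition of the population. The best rate is therefore set by the number of cells into which a few classifiers cut the population, and it can be polynomially slower than the rate of unrestricted designs.

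Section \ref{sec:background} fixes the framework. The main results are stated in section \ref{sec:main}, and section \ref{sec:examples} describes two designs that escape them. The proofs are given in the Appendix, the longer ones in the Supplementary sections that follow it.

\section{Background and Preliminaries}\label{sec:background}

Throughout, $\mathbb{I}\{\cdot\}$ denotes an indicator, $\#B$ is the cardinality of $B$, and $\I=\{1,\ldots,N\}$. For a vector $a$ and a matrix $w$ indexed by $\I$, we write $a(B)=\sum_{i\in B}a_i$ and $w(B,B')=\sum_{i\in B,j\in B'}w_{ij}$. The constants $c,C>0$ may change from line to line.

\subsection{Binary Classification - Primal and Dual Complexity}

Let $(X,Y)$ be a random pair in $\mathcal{X}\times\{-1,+1\}$ with law $P$, and let $\G$ be a class of classifiers $g:\mathcal{X}\to\{-1,+1\}$ of {\sc VC} dimension at most $V$, where $1\le V<\infty$. The risk of $g$ is $L(g)=\PP\{g(X)\ne Y\}$. Given a population $\mathcal{D}_N=\{(X_i,Y_i):i\in\I\}$, set
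\[
y^g_i=\mathbb{I}\{g(X_i)\neq Y_i\},\qquad \widehat L_N(g)=\frac1N\sum_{i=1}^Ny_i^g .
\]
The \textit{dual shatter function} and the \textit{dual {\sc VC} density} of $\G$ are
\[
\Pi^*(m)=\max_{g_1,\ldots,g_m\in\G}\#\{(g_1(x),\ldots,g_m(x)):x\in\mathcal{X}\},\qquad
D=\limsup_{m\to\infty}\frac{\log\Pi^*(m)}{\log m}.
\]
If $\G$ is infinite, then $\Pi^*(m)\geq m+1$, so $D\ge1$. Assouad's bound on the dual {\sc VC} dimension \cite{Assouad} and Sauer's lemma give $D\le 2^{V+1}-1$.

We use two forms of Haussler's packing lemma \cite{Haussler}. Let $\lambda$ be a finitely supported probability measure, let $\varepsilon\in(0,1]$, and consider a family of sets whose pairwise symmetric differences have $\lambda$-measure larger than $\varepsilon$.
\begin{itemize}
\item[(P1)] If its {\sc VC} dimension is at most $V$, it has at most $e(V+1)(2e/\varepsilon)^V$ members.
\item[(P2)] If it has at most $Am^{b}$ traces on any $m\geq 1$ points, with $b>1$, it has at most $A'\varepsilon^{-b}$ members, where $A'$ depends only on $A$ and $b$ (see \cite{MatBook}, Chapter 5).
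\end{itemize}

\subsection{Sampling Designs and the Horvitz-Thompson Risk}

A \textit{design} $R$ of size $n$ is the law of a random subset $S\subset\I$ with $\#S=n$. It may depend in any way on $\mathcal{D}_N$, labels included, and on $\G$. Unless stated otherwise, probabilities are conditional on $\mathcal{D}_N$. We set $\epsilon_i=\mathbb{I}\{i\in S\}$, $\pi_i=\E\epsilon_i>0$, $\pi_{i,j}=\E\epsilon_i\epsilon_j$, $f=n/N$ and $\kappa_N=f/\min_i\pi_i$. The design is \textit{self-weighting} if $\pi_i=f$ for all $i$. The HT risk and its uniform error are
\[
\bar L(g)=\frac1N\sum_{i=1}^N\frac{\epsilon_i}{\pi_i}y_i^g,\qquad \Delta=\sup_{g\in\G}\vert\bar L(g)-\widehat L_N(g)\vert .
\]
Any minimizer $\bar g$ of $\bar L$ over $\G$ satisfies
\begin{equation}\label{eq:excess}
L(\bar g)-\inf_{\G}L\le2\Delta+2\sup_{\G}\vert\widehat L_N-L\vert .
\end{equation}
For an i.i.d. population the last term has mean $O(\sqrt{V/N})$ and does not involve the design.

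Put $v_{ij}=\pi_i\pi_j-\pi_{i,j}$ for $i\ne j$, and $v_{ii}=\pi_i^2$. Since the size is fixed, $\sum_jv_{ij}=\pi_i$, and for $x\in\mathbb{R}^N$ one has the Sen-Yates-Grundy identities
\begin{equation}\label{eq:SYG}
\Cov\Big(\epsilon_i,\sum_j\epsilon_jx_j\Big)=\sum_jv_{ij}(x_i-x_j),\qquad
\Var\Big(\sum_i\epsilon_ix_i\Big)=\frac12\sum_{i,j}v_{ij}(x_i-x_j)^2 .
\end{equation}

\begin{definition}
A design is negatively correlated if $v_{ij}\ge0$ for all $i,j$. It is negatively associated (NA, see \cite{JDP}) if any two nondecreasing functions of disjoint groups of the $\epsilon_i$'s have nonpositive covariance. It is Rayleigh if, for every $h\in\mathbb{R}^N$, the tilted design $R_h(s)\propto R(s)e^{h(s)}$ is negatively correlated.
\end{definition}

Rayleigh designs of fixed size are NA by the Feder-Mihail theorem, see \cite{FM} and \cite{BBL}. They include the rejective, Rao-Sampford and Pareto designs \cite{BJ}, and determinantal designs given by an orthogonal projection \cite{BBL}.

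\medskip
\noindent{\bf Stratified sampling.} A partition $\cP$ of $\I$ into $n$ strata defines a design of size $n$: one unit is drawn uniformly from each stratum, independently. This design is Rayleigh, and it is self-weighting when the strata have equal sizes. We write $\E_{\cP}$ for the corresponding expectation.

\section{Main Results}\label{sec:main}

We first compare NA designs with stratified ones on a given population. We then compute the best rate for a given class, and finally turn to the excess risk under unequal weights. We set $\ell_n=V\log(n+1)$.

\subsection{Near Optimality of Stratification}

The first part of the next proposition is the monotone coupling used in the Chen-Stein method \cite{BHJ}, which for samples of fixed size is a single exchange (compare \cite{PP}). The second part relates it to the accuracy of the design.

\begin{proposition}\label{prop:swap}
Let $R$ be a self-weighting NA design of size $n$.
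\begin{itemize}
\item[(i)] For each $i$, one can define jointly with $S$ a unit $J_i\in S$, equal to $i$ when $i\in S$, such that $(S\setminus\{J_i\})\cup\{i\}$ has the law of $S$ given $i\in S$. Moreover $f\,\PP\{J_i=j\}=v_{ij}$ for all $j$.
\item[(ii)] Let $M=n\E_R\Delta$ and $\cA=\{n\Delta\le4M\}$. Then $\PP(\cA)\ge3/4$ and, for all $g\in\G$,
\begin{equation}\label{eq:swap}
f\sum_{i=1}^N\PP\big(\cA\cap\{y^g_{J_i}\ne y_i^g\}\big)\le2M(4M+1).
\end{equation}
\end{itemize}
\end{proposition}

Without the event $\cA$, the left side of \eqref{eq:swap} would equal $2n^2\Var(\bar L(g))$. Restricting to $\cA$ discards the rare samples that may carry most of the variance, which is why the right side involves only a first moment. Rounding the remaining exchanges to a partition gives the following result.

\begin{theorem}\label{thm:strat}
There is a universal constant $C$ with the following property. For every class $\G$ of {\sc VC} dimension at most $V$, every population and every self-weighting NA design $R$ of size $n$, there is a partition $\cP$ into exactly $n$ strata, each with at most $8N/n$ units, such that
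\[
\E_{\cP}\Delta\le C\sqrt{\ell_n}\;\E_R\Delta+C\,\frac{\ell_n}{n}.
\]
\end{theorem}

The two designs have the same size, the partition is not random, and its relative weights satisfy $\kappa_N\le8$. The constant produced by the proof is very large.

\subsection{The Best Rate for a Given Class}

Proposition \ref{prop:swap} also gives an explicit lower bound.

\begin{proposition}\label{prop:cells}
Let $g_1,\ldots,g_m\in\G$ with $m\le2n$. Suppose that no loss pattern $(y_i^{g_1},\ldots,y_i^{g_m})$ is shared by more than $N/(2n)$ units. Then every self-weighting NA design of size $n$ satisfies $\E_R\Delta\ge1/(12\sqrt{mn})$.
\end{proposition}

The best accuracy that NA sampling can guarantee for $\G$ is
\[
r_n(\G)=\sup_{\mathcal{D}_N}\ \inf_R\ \E_R\Delta ,
\]
where the supremum is over all populations whose size is a multiple of $n$, and the infimum is over all self-weighting NA designs of size $n$.

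\begin{theorem}\label{thm:rate}
Let $\G$ be an infinite class of {\sc VC} dimension at most $V$.
\begin{itemize}
\item[(i)] If $\Pi^*(m)\ge2n$, then $r_n(\G)\ge1/(12\sqrt{mn})$.
\item[(ii)] If $\Pi^*(m)\le Am^b$ for all $m$, with $b>1$, then strata of equal sizes achieve
\[
r_n(\G)\le C(A,b,V)\,n^{-\frac12-\frac1{2b}}\sqrt{\log(n+1)}.
\]
\end{itemize}
Consequently,
\[
\limsup_{n\to\infty}\frac{\log r_n(\G)}{\log n}=-\frac12-\frac1{2D}.
\]
\end{theorem}

Part (ii) is the bound of \cite{MWW}, realized here by a single stratification through the reweighting method of \cite{CW}. The new point is that for no class can an NA design improve its exponent.

\begin{remark}{\sc (Comparison with unrestricted designs)}
For $V\ge2$ and $N/n$ a power of two, repeated halving with the colorings of \cite{Mat95}, keeping a random half each time, gives a self-weighting design with $\Delta=O(n^{-1/2-1/(2V)})$. Negative association thus costs a power of $n$ whenever $D>V$. For instance, decision stumps on $\mathbb{R}^d$ have {\sc VC} dimension $O(\log d)$ and $D=d$. Under NA sampling they have the same exponent as the class of all halfspaces.
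\end{remark}

\begin{remark}{\sc (Unequal weights)}
In mean square, unequal weights do not improve the exponent. If $\Pi^*(m)>2n$, take $N=2n$ units with distinct nonzero loss patterns $y_i\in\{0,1\}^m$. For $j\neq i$ we have $\Vert y_i/\pi_i-y_j/\pi_j\Vert\ge1/(2\pi_i)$: look at a nonzero coordinate of $y_i$ if $\pi_j\ge2\pi_i$, and otherwise at a coordinate where the patterns differ. By \eqref{eq:SYG}, every negatively correlated design then satisfies
\[
m\,\E_R\Delta^2\ge\frac1{8N^2}\sum_i\frac{1-\pi_i}{\pi_i}\ge\frac18\Big(\frac1n-\frac1N\Big)=\frac1{16n}.
\]
\end{remark}

\subsection{Extension to the Excess Risk and to Unequal Weights}

A large uniform error need not mislead the risk minimizer. We now show that it can, with constant probability and for unequal weights as in \cite{CBP}. Let $\mathcal{X}=\{0,1,2,\ldots\}^d$, and let $\G_d$ consist of the rules that test one value of one categorical feature:
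\[
g_{k,l}(x)=2\,\mathbb{I}\{x_k=l\}-1,\qquad1\le k\le d,\quad l\ge0 .
\]
Each point is labelled $+1$ by exactly $d$ rules, whereas shattering $V+1$ points requires $2^V$ such rules. So $\G_d$ has {\sc VC} dimension at most $V$ when $d=2^V-1$. Also $\lfloor m/d\rfloor^d\le\Pi^*(m)\le(m+1)^d$, so $D=d$.

\begin{theorem}\label{thm:excess}
Fix $d\ge2$ and $\kappa\ge1$. There are $c>0$ and a sequence $\delta_n\to0$, depending only on $d$ and $\kappa$, such that the following holds for all large $n$. For each assertion below there is a law $P$ for which an i.i.d. population satisfies the assertion with probability tending to one as $N\to\infty$.
\begin{itemize}
\item[(i)] Under every NA design of size $n$ with $\kappa_N\le\kappa$, with probability at least $c$, every minimizer $\bar g$ of the HT risk over $\G_d$ satisfies
\[
L(\bar g)-\inf_{\G_d}L\ge c\,n^{-\frac12-\frac1{2d}} .
\]
\item[(ii)] Under every Rayleigh design of size $n$ with $\kappa_N\le\kappa$, with probability at least $1-\delta_n$, every such minimizer satisfies
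\[
L(\bar g)-\inf_{\G_d}L\ge c\,n^{-\frac12-\frac1{2d}}\sqrt{\log n}.
\]
\end{itemize}
\end{theorem}

By \eqref{eq:excess} and Theorem \ref{thm:rate}(ii), stratified sampling attains the order in (ii), logarithm included, as $N\to\infty$ along multiples of $n$.

\begin{remark}{\sc (Worst class of a given dimension)}
Among classes of {\sc VC} dimension at most $V\geq 2$, the largest value of $D$ lies between $2^V-1$ and $2^{V+1}-1$. The gain over the exponent $1/2$ that NA designs can guarantee is therefore of order $2^{-V}$. For $V=2$, it is shown in \cite{KLLW} that $\Pi^*(m)=O(m^3)$. The worst-case excess risk under the best Rayleigh design with bounded $\kappa_N$ is then of exact order $n^{-2/3}\sqrt{\log n}$, against $O(n^{-3/4})$ for unrestricted designs.
\end{remark}

\section{Illustrative Examples}\label{sec:examples}

Two classical constructions show that the lower bounds above are due to negative association. The first is a balanced design in the spirit of \cite{BF} and \cite{DT}. The second is a block design, of the kind used for controlled sampling in \cite{AS}.

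\begin{proposition}\label{prop:examples}
Consider the class $\G_d$, with $d\ge2$.
\begin{itemize}
\item[(i)] For every population and every $n\le N$, some self-weighting design of size $n$ satisfies $\Delta\le6(d+1)/n$ almost surely.
\item[(ii)] Let $q$ be prime. Take as population the $N=q^d$ points of $\{0,\ldots,q-1\}^d$, all labelled $+1$, and let $n=\lfloor q/2\rfloor q^{d-1}$. Some design of size $n$ has the same first and second order inclusion probabilities as simple random sampling and satisfies $\E\Delta\le d/n$.
\end{itemize}
\end{proposition}

On the population in (ii), Proposition \ref{prop:cells} with $m=dq$ shows that every self-weighting NA design has $\E\Delta\ge c(d)\,n^{-1/2-1/(2d)}$. The design in (ii) is negatively correlated, and every HT estimator has the same variance under it as under simple random sampling. So Proposition \ref{prop:cells} is false for negatively correlated designs, and it cannot be proved from second order inclusion probabilities alone.

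\section{Conclusion}

Negative association guarantees that HT risk minimization works at the usual rate, but it also limits what can be gained by tailoring the design. Stratification is nearly the best choice among self-weighting NA designs, and the best exponent is set by the dual {\sc VC} density. Faster rates require leaving this family. Two questions remain open. We do not know whether the factor $\sqrt{\ell_n}$ in Theorem \ref{thm:strat} is necessary. Nor do we know whether Theorem \ref{thm:strat} and Proposition \ref{prop:cells} extend to unequal weights for arbitrary classes.

\section*{Appendix}

\subsection*{Proof of Proposition \ref{prop:swap}}

(i) The case $n=N$ is trivial, so let $n<N$. Negative association, applied to $\epsilon_i$ and a nondecreasing function of the other indicators, says that the law of $S\setminus\{i\}$ given $i\in S$ is stochastically dominated by the law of $S$ given $i\notin S$. By Strassen's theorem \cite{Strassen}, these laws have a coupling in which the first set is contained in the second. The two sets have sizes $n-1$ and $n$, so they differ by one unit. On $\{i\notin S\}$, draw $J_i$ from the conditional law of this unit given that the larger set is $S$. On $\{i\in S\}$, put $J_i=i$. On both events, $(S\setminus\{J_i\})\cup\{i\}$ has the required conditional law. The probability that it contains $j\ne i$ is $\pi_{i,j}/f=f-\PP\{J_i=j\}$, and $\PP\{J_i=i\}=f$. Hence $f\,\PP\{J_i=j\}=v_{ij}$.

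(ii) Markov's inequality gives $\PP(\cA)\ge3/4$. Write $y=y^g$. Since the size is fixed,
\[
W:=n\big(\bar L(g)-\widehat L_N(g)\big)=\sum_i(\epsilon_i-f)\big(y_i-\tfrac12\big).
\]
Let $\phi$ be the projection of $\mathbb{R}$ onto $[-4M-1,4M+1]$. By (i), $\E[\epsilon_i\phi(W)]=f\,\E\phi(W+y_i-y_{J_i})$, so
\[
\E[W\phi(W)]=f\sum_i\E\Big[\big(y_i-\tfrac12\big)\big(\phi(W+y_i-y_{J_i})-\phi(W)\big)\Big].
\]
Each integrand on the right is nonnegative, because $\phi$ is nondecreasing and $y_i-y_{J_i}$ is zero or has the sign of $y_i-\frac12$. On $\cA$ we have $|W|\le4M$, and the integrand equals $\frac12\mathbb{I}\{y_{J_i}\ne y_i\}$. The left side is at most $(4M+1)\E|W|\le(4M+1)M$. \qed

\subsection*{Proof of Proposition \ref{prop:cells}}

A sample contains at most $n$ loss patterns, so at least $N/2$ units $i$ have a pattern that is absent from it. For each of them, $J_i\in S$ implies $y_{J_i}^{g_k}\ne y_i^{g_k}$ for some $k$. Summing \eqref{eq:swap} over $g_1,\ldots,g_m$ gives
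\[
2mM(4M+1)\ge f\,\frac N2\,\PP(\cA)\ge\frac{3n}8 .
\]
Let $t=\sqrt{n/m}\ge1/\sqrt2$. If $M<t/12$, then $2M(4M+1)\le(1/18+\sqrt2/6)\,t^2<3t^2/8$, a contradiction. \qed

\subsection*{A maximal inequality for stratified samples}

From here until the proof of Theorem \ref{thm:excess}, we set $\pi(B)=f\,\#B$ and call it the \textit{mass} of $B$. For a partition $\cP$ and $x\in\mathbb{R}^N$, let $\bar x_B$ be the mean of $x$ on $B$ and
\[
Q_{\cP}(x)=f\sum_{B\in\cP}\sum_{i\in B}(x_i-\bar x_B)^2 .
\]
Replacing $\bar x_B$ by another number can only increase the sum, and splitting a stratum can only decrease it. By (P1), there is a subclass $\G_0\subset\G$ with $\log(2\#\G_0)\le C\ell_n$ such that each $g\in\G$ has some $g'\in\G_0$ with $f\sum_i|y_i^g-y_i^{g'}|\le1$. The next lemma follows from standard arguments.

\begin{lemma}\label{lem:max}
If $\cP$ has $n$ strata, each of mass at most $8$, then
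\[
n\,\E_{\cP}\Delta\le C\sqrt{\ell_n\max_{g\in\G_0}Q_{\cP}(y^g)}+C\ell_n .
\]
\end{lemma}

\begin{proof}
Let $I_B$ be the unit drawn in $B$. Then $n\bar L(g)=\sum_B\pi(B)y^g_{I_B}$ is a sum of independent terms in $[0,8]$, with variance at most $8Q_{\cP}(y^g)$. Bernstein's inequality gives the stated bound for the maximum over $\G_0$.

Passing from $g'$ to $g$ changes $n(\bar L-\widehat L_N)$ by at most $1+Z$. Here $Z$ is the supremum of $\sum_B\pi(B)h_{I_B}$ over the vectors $h=|y^g-y^{g'}|$ with $f\sum_ih_i\le1$. By Sauer's lemma, these vectors have at most $(n+1)^{2V}$ traces on the sample. They also satisfy $\sum_B\pi(B)^2h_{I_B}^2\le8Z$. Symmetrization and the maximal inequality for finitely many Rademacher sums give $\E Z\le1+2\sqrt{32\ell_n\E Z}$. Hence $\E Z\le2+128\ell_n$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:strat}}

We use the following rounding result, which is proved in the first Supplementary section.

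\begin{theorem}\label{thm:round}
Let $w$ be a symmetric matrix and let $\nu\in[0,\infty)^N$ satisfy $\nu(\I)=n$. Suppose that, for all $i,j\in\I$ and all $B\subset\I$,
\begin{align}
&0\le w_{ij}\le f^2, && \tfrac34f\le w(i,\I)\le f,\label{eq:H1}\\
&w(B,B^c)\ge\tfrac34\pi(B)(1-\nu(B)), && \pi(B)\le2\nu(B)+1 .\label{eq:H2}
\end{align}
Set $\cE(x)=\frac12\sum_{i,j}w_{ij}(x_i-x_j)^2$. There is a random partition $\cP$ into $n$ strata, each of mass at most $8$, such that $\E\exp(Q_{\cP}(x)/K)\le\exp(\cE(x))$ for all $x\in[0,1]^N$, where $K$ is a universal constant.
\end{theorem}

With the notation of Proposition \ref{prop:swap}, put
\[
u_{ij}=f\,\PP(\cA\cap\{J_i=j\}),\qquad w_{ij}=\max(u_{ij},u_{ji}),\qquad\nu_i=\PP\{i\in S\mid\cA\}.
\]
Then $\nu(\I)=n$. Since $v$ is symmetric, $u_{ij}\le w_{ij}\le v_{ij}\le f^2$. The rows of $u$ sum to $f\,\PP(\cA)$ and those of $v$ sum to $f$, which proves \eqref{eq:H1}.

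If $S\cap B=\emptyset$, then $J_i\notin B$. Markov's inequality, conditionally on $\cA$, therefore gives
\[
w(B,B^c)\ge\pi(B)\,\PP(\cA\cap\{S\cap B=\emptyset\})\ge\tfrac34\pi(B)(1-\nu(B))_+ .
\]
Negative correlation gives $\Var(\#(S\cap B))\le\pi(B)$. By the Cauchy-Schwarz inequality,
\[
|\nu(B)-\pi(B)|=\frac{|\Cov(\#(S\cap B),\mathbb{I}\{\cA\})|}{\PP(\cA)}\le\sqrt{\pi(B)}\le\frac{1+\pi(B)}2 .
\]
This proves \eqref{eq:H2}. Moreover, \eqref{eq:swap} gives $\cE(y^g)\le\sum_{i,j}u_{ij}(y_i^g-y_j^g)^2\le2M(4M+1)$ for all $g$.

By Theorem \ref{thm:round}, the sum $\sum_{g\in\G_0}\exp(Q_{\cP}(y^g)/K)$ has mean at most $\#\G_0\,e^{2M(4M+1)}$. Some realization of $\cP$ thus satisfies
\[
\max_{g\in\G_0}Q_{\cP}(y^g)\le K\big(2M(4M+1)+\log\#\G_0\big)\le C(M^2+\ell_n).
\]
Lemma \ref{lem:max} completes the proof. \qed

\subsection*{Proof of Theorem \ref{thm:rate}}

(i) Take $N=2n$ points that are separated by $m$ classifiers, and label them all $+1$. Keeping a classifier only when it splits an existing cell leaves at most $\min(m,2n)$ classifiers, which still separate the points. Apply Proposition \ref{prop:cells}.

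(ii) Give each $g\in\G_0$ the weight $1$ and form the strata one at a time. Suppose that $kN/n$ units remain. Let $\lambda$ be the normalized weights and $\rho(i,j)=\sum_g\lambda_g|y_i^g-y_j^g|$. Apply (P2), separately for each label, to the sets $\{g\in\G_0:g(X_i)=+1\}$. It shows that the population is covered by at most $k$ balls of $\rho$-radius $\varepsilon_k=(2A'/k)^{1/b}$. (This is trivial if $\varepsilon_k\ge1$.) One ball, with center $z$, contains at least $N/n$ remaining units. Choose $N/n$ of them as the next stratum $B$.

The contribution $q_g$ of $B$ to $Q_{\cP}(y^g)$ satisfies $q_g\le f\sum_{i\in B}|y_i^g-y_z^g|\le1$, so $\sum_g\lambda_gq_g\le\varepsilon_k$. Multiply the weight of $g$ by $1+q_g\ge2^{q_g}$. The total weight grows by a factor of at most $1+\varepsilon_k$. At the end, for all $g\in\G_0$,
\[
2^{Q_{\cP}(y^g)}\le\#\G_0\,\exp\Big(\sum_{k=1}^n\varepsilon_k\Big).
\]
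Hence $Q_{\cP}(y^g)\le C(n^{1-1/b}+\ell_n)$, and Lemma \ref{lem:max} gives (ii).

For the last assertion, apply (ii) with any $b>D$. Conversely, for $0<b<D$ there are infinitely many $m$ with $\Pi^*(m)\ge m^b$, and (i) applies with $n=\lfloor m^b/2\rfloor$. \qed

\section*{Supplementary - Proof of Theorem \ref{thm:round}}

Call a random partition \textit{$K$-good} if
\[
\E e^{\theta Q_{\cP}(x)}\le e^{K\theta\cE(x)}\qquad\text{for all }x\in[0,1]^N\text{ and }0\le\theta\le1/K .
\]
We first build a good partition whose strata have mass at least $1/8$, and then bring the number of strata to $n$. The first step adapts the rounding of Kleinberg and Tardos \cite{KT}. The merging along stars follows the $k$-median rounding of \cite{CGTS}. Those arguments bound a single cost, whereas we need exponential moments for all $x$ at once. The construction does not depend on $x$, which we fix in $[0,1]^N$ for the analysis.

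\medskip
\noindent{\bf Step 1: seeds.} If $f>1/8$, take the partition into singletons, for which $Q_{\cP}=0$, and go to Step 3. Otherwise start from $F=\I$ and repeat the following until $F$ is empty.
\begin{itemize}
\item[(a)] If some $j\in F$ has $w(j,F)<f/4$, record $F_j=F$ and remove $j$ from $F$. We say that $j$ is \textit{deferred}.
\item[(b)] Otherwise draw $z$ uniformly in $F$. By systematic sampling, draw $B\subset F$ with $\PP\{j\in B\mid z\}=w_{jz}/f^2$, such that $\#B$ is within one of its conditional mean. Call $B$ a \textit{seed}, set $c(j)=z$ for $j\in B$, and remove $B$ from $F$.
\end{itemize}
In case (b), $\E[\pi(B)\mid z]=w(z,F)/f\in[1/4,1]$, so $1/8\le\pi(B)\le9/8$.

Let $e_j=\sum_kw_{jk}(x_j-x_k)^2\le f$, so that $e(\I)=2\cE(x)$. Let $U$ be the sum of $f(x_j-x_{c(j)})^2$ over the units placed in seeds so far. An iteration of type (b) increases $U$ by some $\alpha\in[0,9/8]$ and decreases $e(F)$ by $\beta=e(B)\in[0,9/8]$. Given the past,
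\[
\E\alpha=\frac1{\pi(F)}\sum_{j,z\in F}w_{jz}(x_j-x_z)^2\le\frac{e(F)}{\pi(F)},\qquad
\E\beta=\sum_{j\in F}e_j\frac{w(j,F)}{f\,\pi(F)}\ge\frac{e(F)}{4\pi(F)} .
\]
For $s,t\in[0,1]$ we have $\exp(s-t)\le1+2s-t/2$. Hence $\E\exp(\theta\alpha-16\theta\beta)\le1$ for $\theta\le1/18$. Iterations of type (a) only decrease $e(F)$. So $\exp(\theta U+16\theta e(F))$ is a supermartingale, and the final value of $U$ satisfies
\begin{equation}\label{eq:U}
\E e^{\theta U}\le e^{32\theta\cE(x)},\qquad0\le\theta\le1/18 .
\end{equation}

\medskip
\noindent{\bf Step 2: deferred units.} Condition on Step 1, and let $O$ be the set of deferred units. For $j\in O$, \eqref{eq:H1} gives $w(j,F_j^c)>f/2$. Define transition probabilities
\[
\Gamma(j,k)=\frac{w_{jk}\,\mathbb{I}\{k\notin F_j\}}{w(j,F_j^c)}\le\frac{2w_{jk}}f .
\]
Each $j\in O$ independently runs a walk with these transitions until it enters a seed. The walk stops, because each move leads to a unit removed earlier. The unit $j$ joins that seed, and $c(j)$ is the center $z$ of the seed. This defines a partition $\cP_0$ whose strata have mass at least $1/8$.

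For every $k$ we have $\sum_{j\in O}\Gamma(j,k)\le2$. If $k\in O$, only units $j\in F_k$ contribute, so the sum is at most $2w(k,F_k)/f\le1/2$. Let $h_j$ be the conditional mean of $(x_j-x_{c(j)})^2$, and let $H=f\sum_{j\in O}h_j$. Conditioning on the first move and using $(s+t)^2\le3s^2+\frac32t^2$, we get
\[
h_j\le\sum_k\Gamma(j,k)\Big(3(x_j-x_k)^2+\frac32h_k\Big),\qquad j\in O .
\]
Multiply by $f$ and sum over $j\in O$. Each unordered pair $\{j,k\}$ occurs at most once, so
\[
H\le6\cE(x)+\tfrac34H+3U,\qquad\text{that is,}\qquad H\le24\cE(x)+12U .
\]
Now $Q_{\cP_0}(x)\le U+\sum_{j\in O}f(x_j-x_{c(j)})^2$. The terms of the last sum are conditionally independent and lie in $[0,1]$. Using $e^s\le1+2s$ on $[0,1]$ and then \eqref{eq:U}, we obtain, for $\theta\le1/450$,
\[
\E e^{\theta Q_{\cP_0}(x)}\le\E e^{\theta U+2\theta H}\le e^{48\theta\cE(x)}\,\E e^{25\theta U}\le e^{848\theta\cE(x)} .
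\]
Thus $\cP_0$ is $848$-good.

\medskip
\noindent{\bf Step 3: one round of merging.} Let $\cP$ be $K$-good, with strata of mass at least $1/8$. Given $\cP$, put
\[
q_B=\min\{1,\,4(1-\nu(B))_+\}.
\]
Srinivasan's sampling procedure \cite{Srinivasan}, with one dummy item to make the total an integer, selects a random family $\mathcal{S}$ of strata with three properties. Each $B$ is selected with probability $q_B$. Always $\#\mathcal{S}>\sum_Bq_B-1$. Finally, $\PP\{\mathcal{T}\subset\mathcal{S}\}\le\prod_{B\in\mathcal{T}}q_B$ for every family $\mathcal{T}$.

A selected stratum has $\nu(B)<1$, so $\pi(B)\le3$ and $w(B,B^c)>0$ by \eqref{eq:H2}. Each selected $B$ independently sends an arrow to a stratum $B'\ne B$, chosen with probability $w(B,B')/w(B,B^c)$. By \eqref{eq:H2},
\begin{equation}\label{eq:arrow}
\PP\{B\to B'\mid\cP\}\le\frac{16}{3\pi(B)}\,w(B,B')\le43\,w(B,B').
\end{equation}
View the arrows as undirected edges, and keep a minimal subset of them that touches every selected stratum. By minimality, each kept edge has a selected endpoint of degree one. The kept edges therefore form disjoint stars whose leaves are selected. (In a star with one edge, take a selected endpoint as the only leaf.) Merge each star into one stratum, and call the resulting partition $\cP'$.

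Let $T$ be the sum of $(\bar x_B-\bar x_{B'})^2$ over all arrows. Measuring deviations in each star from the mean of its central stratum gives $Q_{\cP'}(x)\le Q_{\cP}(x)+3T$. Let $\bar x$ be the vector equal to $\bar x_B$ on each $B\in\cP$. By \eqref{eq:H1}, $\cE(x-\bar x)\le2Q_{\cP}(x)$. So \eqref{eq:arrow} gives
\[
\E[T\mid\cP]\le86\,\cE(\bar x)\le86\big(2\cE(x)+4Q_{\cP}(x)\big).
\]
Let $\theta\le1/3$. When $q_B>0$, let $1+\phi_B$ be the mean of $\exp(3\theta(\bar x_B-\bar x_{B'})^2)$ over the choice of $B'$, so that $\phi_B\geq 0$. Expanding the product below and using the third property of $\mathcal{S}$ gives
\[
\E[e^{3\theta T}\mid\cP]=\E\Big[\prod_{B\in\mathcal{S}}(1+\phi_B)\,\Big\vert\,\cP\Big]\le\prod_{B:\,q_B>0}(1+q_B\phi_B)\le e^{6\theta\E[T\mid\cP]} .
\]
Therefore
\[
\E[e^{\theta Q_{\cP'}(x)}\mid\cP]\le\exp\big(2065\,\theta Q_{\cP}(x)+1032\,\theta\cE(x)\big),
\]
and $\cP'$ is $(2065K+1032)$-good.

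\medskip
\noindent{\bf Step 4: counting strata.} Perform six rounds of merging. The result is $K$-good for a universal $K$.

A stratum with $\nu(B)\le3/4$ is selected with probability one. So a stratum with $\nu(B)\le3/4$ after a round is a union of at least two such strata from before the round. After five rounds its mass would be at least $2^5/8=4$, whereas \eqref{eq:H2} bounds it by $5/2$. Hence no such stratum enters the sixth round, and in that round $q_B=4(1-\nu(B))_+$ for all $B$.

Let $\eta=\sum_B(1-\nu(B))_+$, the sum being over the strata that enter the sixth round. More than $4\eta-1$ of them are selected. A star with $s$ leaves contains at most $s+1\leq 2s$ selected strata, so there are more than $2\eta-1/2$ leaves in total. The function $\psi(s)=1+(s-1)_+/2$ satisfies
\[
\psi(s)\le s+(1-s)_+,\qquad\psi(s+t)\le\psi(s)+\psi(t)-\tfrac12\qquad(s,t\ge0).
\]
Thus $\sum_B\psi(\nu(B))$ is at most $n+\eta$ before the sixth round, and is less than $n+1/4$ after it.

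For each final stratum, let $n_B=\lfloor\psi(\nu(B))\rfloor\ge1$. Then $\sum_Bn_B\le n$ and $\nu(B)\le2n_B+1$. By \eqref{eq:H2}, $\pi(B)\le4n_B+3\le7n_B$. Split $B$ into at most $n_B$ parts of at most $\lceil\#B/n_B\rceil$ units each. Every part has mass at most $7+f\le8$. Split further until there are exactly $n$ strata, which is possible since $n\le N$. Splitting does not increase $Q_{\cP}$, so the final partition is $K$-good. Taking $\theta=1/K$ proves the theorem. \qed

\section*{Supplementary - Proof of Theorem \ref{thm:excess}}

Constants now depend on $d$ and $\kappa$ only, $n$ is large, and $\pi(B)=\sum_{i\in B}\pi_i$ refers to the design under study.

\medskip
\noindent{\bf The distribution.} Let $m=\lceil(100n)^{1/d}\rceil$ and $\sigma^2=n/m$. Let $\gamma\in(0,1/m]$ be a gap, to be chosen below, and put $p=(1-\gamma)/(m+1)$. Under $P$, the label is always $+1$. The point $X$ is the origin with probability $p+\gamma$, and is otherwise uniform on the grid $\{1,\ldots,m\}^d$. The rules $g_{k,0}$ are optimal in $\G_d$ and agree on the support of $X$. Every other rule has excess risk at least $\gamma$.

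Let $A_0$ be the set of units at the origin. For $1\le k\le d$ and $1\le l\le m$, let $A_{kl}$ be the set of units whose $k$-th feature equals $l$. For a grid point $z$, let $B_z=\{i:X_i=z\}$ and $p_z=\#B_z/N$. With probability tending to one as $N\to\infty$, every atom of $P$ has a frequency within a factor $1\pm\gamma/2$ of its probability. Fix such a population. Then
\[
p_z\le2m^{-d},\quad\sum_zp_z\ge\frac12,\quad\max(\#A_0,\#A_{kl})\le\frac{4N}m,\quad\#A_0-\#A_{kl}\le2\gamma N .
\]
Consider an NA design with $a_i:=f/\pi_i\le\kappa$. Put $W_{kl}=\sum_{i\in A_{kl}}a_i(\epsilon_i-\pi_i)$, and define $W_0$ in the same way from $A_0$. Then
\[
n\big(\bar L(g_{k,l})-\bar L(g_{1,0})\big)\le2n\gamma-W_{kl}+W_0 .
\]
Every HT risk minimizer therefore has excess risk at least $\gamma$ on the event
\begin{equation}\label{eq:event}
\max_{k,l}W_{kl}-W_0>2n\gamma .
\end{equation}

\medskip
\noindent{\bf Two estimates.} Negative association and the bound $e^s\le1+s+s^2$ on $[-1,1]$ give
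\begin{equation}\label{eq:mgf}
\Lambda_{kl}(t):=\log\E e^{tW_{kl}}\le t^2\sum_{i\in A_{kl}}\pi_ia_i^2\le4\kappa\sigma^2t^2,\qquad|t|\le1/\kappa .
\end{equation}
The same bound holds for $W_0$. Taking $t=\pm1/(\kappa\sigma)$ shows that all these variables have fourth moment at most $C\sigma^4$.

Call a grid point $z$ \textit{light} if $\pi(B_z)\le8np_z$. The other grid points have total frequency at most $1/8$, so the light ones have total frequency at least $3/8$. Let $R'$ be any negatively correlated design of size $n$ with $\pi_i/e\le\pi_i'\le e\pi_i$ for all $i$. We claim that, for all weights $\tau_{kl}\ge0$,
\begin{equation}\label{eq:var}
\sum_{k,l}\tau_{kl}\Var_{R'}(W_{kl})\ge\frac n{32e}\sum_{z\text{ light}}p_z\min_k\tau_{k,z_k} .
\end{equation}
Indeed, if $i\in B_z$ and $j\notin B_z$, then some $A_{k,z_k}$ contains $i$ but not $j$. Also $\sum_{j\notin B_z}v'_{ij}\ge\pi_i'(1-\pi'(B_z))$. For light $z$ we have $\pi'(B_z)\le16en\,m^{-d}\le1/2$. So, by \eqref{eq:SYG}, the left side of \eqref{eq:var} is at least
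\[
\frac1{4e}\sum_{z\text{ light}}\min_k\tau_{k,z_k}\sum_{i\in B_z}\pi_ia_i^2 .
\]
By the Cauchy-Schwarz inequality, $\sum_{i\in B_z}\pi_ia_i^2\ge(np_z)^2/\pi(B_z)\ge np_z/8$. This proves \eqref{eq:var}. None of these constants depends on $\gamma$.

\medskip
\noindent{\bf Proof of (i).} Apply \eqref{eq:var} to the design itself with $\tau\equiv1$. Some $W_{kl}$ has variance at least $c\sigma^2$. Since $\Cov(W_{kl},W_0)\le0$, the centered variable $Z=W_{kl}-W_0$ satisfies $\E Z^2\ge c\sigma^2$, and also $\E Z^4\le C\sigma^4$. H\"older's inequality gives
\[
\E Z_+=\tfrac12\E|Z|\ge\tfrac12(\E Z^2)^{3/2}(\E Z^4)^{-1/2}\ge c\sigma .
\]
The Paley-Zygmund inequality for $Z_+$ then gives $\PP\{Z>c_0\sigma\}\ge c_0$ for some $c_0>0$. Choose $\gamma=c_0\sigma/(2n)$. This gap is of order $n^{-1/2-1/(2d)}$, it is at most $1/m$ for large $n$, and \eqref{eq:event} has probability at least $c_0$.

\medskip
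\noindent{\bf Proof of (ii).} Let the design be Rayleigh, and let $\Lambda(\alpha)=\log\E\exp(\sum_{k,l}\alpha_{kl}W_{kl})\ge0$. Then $\partial_{kl}^2\Lambda(\alpha)$ is the variance of $W_{kl}$ under the tilted design $R_h$, where $h_i=a_i\sum_{k,l}\alpha_{kl}\mathbb{I}\{i\in A_{kl}\}$.

If $0\le\alpha_{kl}\le1/(d\kappa)$ for all $k,l$, then $h\in[0,1]^N$. By \eqref{eq:SYG} and the Rayleigh property, the inclusion probabilities of $R_{uh}$ satisfy
\[
\Big\vert\frac{d}{du}\pi_i(u)\Big\vert=\Big\vert\sum_jv_{ij}(u)(h_i-h_j)\Big\vert\le\pi_i(u).
\]
Integrating over $u\in[0,1]$ shows that \eqref{eq:var} applies to $R'=R_h$.

Define $t>0$ by $t^2\sigma^2=(\log m)/(32\kappa)$, so that $t\le1/(2\kappa)$ for large $n$. Let $s=t/(2d)$, let the $\xi_{kl}$ be independent and uniform on $[-1,1]$, and put $\alpha_{kl}(u)=s(1+u\xi_{kl})\in[0,t/d]$ for $u\in[0,1]$. Integration by parts in each $\xi_{kl}$, followed by \eqref{eq:var} with $\tau_{kl}=(1-\xi_{kl}^2)/2$, gives
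\[
\frac d{du}\E_\xi\Lambda(\alpha(u))=s^2u\;\E_\xi\sum_{k,l}\tau_{kl}\,\partial_{kl}^2\Lambda(\alpha(u))\ge c\,s^2un .
\]
Here we used $\E_\xi\min_k\tau_{k,z_k}\ge\frac38\,2^{-d}$. Integrating over $u$, we find some $\alpha\in[0,t/d]^{dm}$ with $\Lambda(\alpha)\ge ct^2n$.

For fixed $k$ the sets $A_{kl}$ are disjoint. H\"older's inequality over $k$, negative association over $l$, and the monotonicity of $\Lambda_{kl}$ on $[0,\infty)$ give
\[
c\,m\,t^2\sigma^2\le\Lambda(\alpha)\le\frac1d\sum_{k,l}\Lambda_{kl}(d\alpha_{kl})\le\frac1d\sum_{k,l}\Lambda_{kl}(t).
\]
By \eqref{eq:mgf}, each term is at most $4\kappa t^2\sigma^2$. So there are a constant $c_1>0$, an index $k$, and at least $c_1m$ indices $l$ with $\Lambda_{kl}(t)\ge c_1t^2\sigma^2$. For each of them, the Paley-Zygmund inequality and \eqref{eq:mgf} give
\[
\PP\Big\{e^{tW_{kl}}\ge\tfrac12e^{\Lambda_{kl}(t)}\Big\}\ge\tfrac14e^{-\Lambda_{kl}(2t)}\ge\tfrac14e^{-16\kappa t^2\sigma^2}=\frac1{4\sqrt m}.
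\]
For large $n$, this event implies $W_{kl}\ge c_2\sigma\sqrt{\log m}$, with $c_2>0$ a constant. By negative association, the probability that none of these variables reaches that level is at most $\exp(-c_1\sqrt m/4)$. By Chebyshev's inequality, $W_0<\frac12c_2\sigma\sqrt{\log m}$ with probability at least $1-C/\log m$.

Choose $\gamma=c_2\sigma\sqrt{\log m}/(4n)$. This gap is of order $n^{-1/2-1/(2d)}\sqrt{\log n}$, and it is at most $1/m$ for large $n$ because $d\ge2$. The event \eqref{eq:event} then has probability at least $1-\exp(-c_1\sqrt m/4)-C/\log m$. \qed

\section*{Supplementary - Proof of Proposition \ref{prop:examples}}

(i) Consider the two label classes and their intersections with the sets of units whose $k$-th feature equals $l$. Each unit belongs to $d+1$ of these sets, and each vector $y^g$ is a signed sum of three of their indicators.

Start from $u=(f,\ldots,f)$. Suppose that $u$ has $r\ge1$ coordinates in $(0,1)$. Then $r\ge2$, since $u(\I)=n$. Call a set \textit{active} if it contains more than $2(d+1)$ of these coordinates. Fewer than $r/2$ sets are active, so preserving their sums and the total imposes fewer than $r$ linear constraints. Some nonzero direction supported on the fractional coordinates satisfies them all. Move forwards or backwards along it until a new coordinate reaches $0$ or $1$, choosing the two probabilities so that the move has mean zero. Repeat until no fractional coordinate is left.

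The result is the indicator vector of a self-weighting sample of size $n$. The sum over a set changes only once the set is inactive, and then by at most $2(d+1)$ in total. Hence $n\Delta\le6(d+1)$.

(ii) Identify the population with $\mathbb{F}_q^d$, and fix $U\subset\mathbb{F}_q$ with $\#U=\lfloor q/2\rfloor$. Draw $a$ uniformly in $\mathbb{F}_q^d\setminus\{0\}$ and $b$ uniformly in $\mathbb{F}_q$, independently, and let $S=\{x:\langle a,x\rangle+b\in U\}$. This set has $n$ elements. Its law is invariant under the affine group, which acts transitively on ordered pairs of distinct points. So $\pi_i$ and $\pi_{i,j}$ are constant, and they equal those of simple random sampling.

If $a$ has at least two nonzero coordinates, then $S$ contains exactly a fraction $f$ of every set $\{x_k=l\}$, and $\Delta=0$. The remaining case has probability $d(q-1)/(q^d-1)\le dq^{1-d}$, and in that case $\Delta\le1/\#U$. Hence $\E\Delta\le d/n$. \qed

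\end{document}
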